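# A short proof of the regret bounds for online convex combination of ranking models

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider the problem of learning combination weights online when only $M$ weight vectors can be evaluated in each of $T$ rounds. Frigó and Kocsis showed that in dimension $d$, exponential weighting on a grid attains the optimal regret $T^{(d+1)/(d+2)}/M^{1/(d+2)}$, up to a logarithmic factor. We give a short, self-contained proof of this result. First, we derive the upper bound, with its original constant, from a single potential function. Secondly, we prove the lower bound by one application of the inequality of arithmetic and geometric means, followed by a rescaling of the rewards. The argument needs no divergence calculation and no estimate of an expected maximum. It also doubles the constant of the lower bound and removes both of its conditions on $T$ and $M$.

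**Keywords** Ranking combination · Limited advice · Regret bounds

## 1 Introduction

A recommender system often merges the scores of several ranking models, and adjusts the weights of the mixture as users arrive. The reward is a discontinuous function of the weights, and each evaluation requires a new ranked list. It is therefore natural to ask how much reward is lost when only a few weight vectors are evaluated per round.

Frigó and Kocsis (2022) answered this question with an algorithm called limited advice on grids (LAG). Their main theoretical result is that LAG is optimal up to a logarithmic factor. It consists of an upper bound (their Theorem 1) and a matching lower bound (their Theorem 2). Both proofs import a finite-armed theorem of Seldin et al. (2014). Most of the work lies in the lower bound, which needs an information-theoretic argument, and then a separate calculation to show that the hard environments are regular enough. We replace each of these two steps by an elementary observation.

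The first observation concerns the usual family of games with one favorable arm. If we multiply the probabilities of all observation sequences in all of these games, the product does not depend on the strategy of the player. The inequality of arithmetic and geometric means (AM–GM) turns this identity directly into a bound on the probability of missing the favorable arm.

The second observation is that the expected reward of the best arm need not be estimated. The same quantity controls the regret from below and the discretization error from above. We can therefore divide by it, whatever its value is.

For the upper bound, we claim no new technique. We give the standard potential argument in a compact form that needs no auxiliary lemma. We also make explicit the conventions that the published statement inherits from its proof, and show that it is false without them.

Earlier proofs are reviewed in Sect. 2, and the model is defined in Sect. 3. Section 4 describes the algorithm and states the bounds, and Sect. 5 concludes. Appendices A and B contain the complete proofs. Appendix C contains two counterexamples, which the proofs do not use.

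## 2 Related research

Exponential weighting with importance-weighted estimates goes back to Auer et al. (2002), and Kleinberg (2005) applied it on a grid. The extension to $M$ observations per round is due to Seldin et al. (2013, 2014). The analysis in the first of these papers combines a quoted lemma on varying learning rates with a variance lemma proved by Lagrange multipliers. We follow the same plan. For the first step, we use monotonicity of the potential in the learning rate, as in de Rooij et al. (2014). For the second, we use Jensen's inequality.

The games with one favorable arm are also due to Auer et al. (2002). Their lower bound introduces a reference game, and expresses the Kullback–Leibler divergence to each other game through the expected number of observations of its favorable arm. It then applies Pinsker's inequality, and averages over the arms by concavity. Seldin et al. (2014) and Kale (2014) adapted this scheme to limited advice. The shortest versions known to us are those of Garivier et al. (2019) and Lattimore and Szepesvári (2020, Chapter 15). Both rest on the divergence decomposition, together with an inequality that converts a divergence into a difference or sum of probabilities. Gerchinovitz et al. (2020) study many inequalities of this kind.

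Geometric means of several distributions are a classical measure of how hard they are to distinguish (Matusita 1967; see also Kirmani 1976). Our argument is related to the divergence proofs as well. After taking logarithms, our product identity is the sum of the divergence decompositions over all arms, and AM–GM plays the role of the variational inequality for relative entropy. The saving comes from multiplying over the arms first, so that the strategy cancels before anything is estimated. We are not aware of an earlier bandit lower bound proved in this way.

The embedding of arms as subcubes is taken from Frigó and Kocsis (2022). To verify regularity, they bound an expected maximum using the regret bound of the full-information forecaster. That step is the source of their conditions on $T$ and $M$, and a shorter finite-armed proof alone would not remove it. The rescaling does.

## 3 Problem setup

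As in the original analysis, the weight space is identified with $\Phi=[0,1]^d$. An oblivious environment chooses reward functions $r_1,\dots,r_T:\Phi\to[0,1]$ before the game starts, possibly at random.

In round $t$, a strategy $\mathcal C$ plays a point $\theta_t$ and collects $r_t(\theta_t)$. It then observes $r_t$ at no more than $M$ points of its choice, including $\theta_t$. The strategy may be randomized. We write $R_T(\theta)=\sum_t r_t(\theta)$ and $R_T(\mathcal C)=\sum_t r_t(\theta_t)$. The regret is

$$\mathfrak R_T(\mathcal C)=\max_{\theta\in\Phi}R_T(\theta)-R_T(\mathcal C).$$

For $\gamma>0$, the $\gamma$-grid is $\mathcal G_\gamma=\{0,1/\gamma,\dots,\lfloor\gamma\rfloor/\gamma\}^d$. The regularity assumption of Frigó and Kocsis is the following.

**Property 1** (Lipschitz-like with constant $\lambda$) *For every $\gamma>0$,*

$$\mathrm E\Big[\max_{\theta\in\Phi}R_T(\theta)-\max_{q\in\mathcal G_\gamma}R_T(q)\Big]\le\frac{\lambda T\sqrt d}{\gamma}.\tag{1}$$

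Throughout, we let $\kappa=(TM)^{1/(d+2)}\ge1$. The rate of interest is then

$$\frac T\kappa=\frac{T^{(d+1)/(d+2)}}{M^{1/(d+2)}}.$$

## 4 Exponential weighting on a grid

### 4.1 LAG

Let $Q\subset\Phi$ have $K\ge2$ points, and let $1\le M\le K$. In round $t$, LAG plays a point of $Q$ drawn from the distribution

$$p_t(q)\propto\exp\Big(\eta_t\sum_{\tau<t}y_\tau(q)\Big).$$

It evaluates this point and $M-1$ other points of $Q$, chosen uniformly without replacement. Let $\mathbb I_t(q)$ indicate that $q$ is evaluated. The conditional probability of this event, and the estimate used by the algorithm, are

$$\pi_t(q)=p_t(q)+(1-p_t(q))\frac{M-1}{K-1},\qquad y_t(q)=\frac{r_t(q)-b}{\pi_t(q)}\,\mathbb I_t(q).$$

We treat two forms of the algorithm together.

- The *loss form* has $b=1$ and $\eta_t=\sqrt{M\ln K/(tK)}$. This is the limited advice forecaster of Seldin et al., which is named in the original theorem and used in its proof. Here every $M\ge1$ is allowed.
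- The *reward form* has $b=0$ and the constant rate $\eta_t=\sqrt{M\ln K/(TK)}$. This is the pseudocode of Frigó and Kocsis (their Algorithm 2), tuned to the horizon. Here we require $M\ge2$, since the bound fails for $M=1$ (Appendix C.2).

The text of the original paper also combines $b=0$ with a decreasing rate. Neither its proof nor ours addresses that combination.

### 4.2 Theoretical properties

We begin with the comparison to the best point of $Q$. For the loss form, this is the bound of Seldin et al., which we prove again in Appendix A.

**Proposition 1** *For either form of LAG, every fixed reward sequence, and every $q^*\in Q$,*

$$R_T(q^*)-\mathrm E[R_T(\mathrm{LAG})]\le2\sqrt{\frac{TK\ln K}{M}}.$$

Adding the discretization error gives the first half of the main result.

**Theorem 1** *Suppose that Property 1 holds with constant $\lambda$. Let $Q=\mathcal G_\kappa$, with $M\le|Q|\le2\kappa^d$. Then either form of LAG satisfies*

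$$\mathrm E[\mathfrak R_T(\mathrm{LAG})]\le\Big(\lambda\sqrt d+2\sqrt{2\ln(2TM)}\Big)\frac{T^{(d+1)/(d+2)}}{M^{1/(d+2)}}.\tag{2}$$

The conditions on $|Q|$ are not repeated in the original statement, but they are hypotheses of the proposition from which it is deduced (Proposition 4 there, with $c'=2$). The first is needed to define the algorithm, and holds whenever $M\le T^{d/2}$. The second holds whenever $\kappa\ge d/\ln2$. It cannot be omitted for this grid (Appendix C.1), but a slightly coarser grid gives (2) for all $M\le T^{d/2}$ (Appendix A.2).

The second half shows that no strategy does substantially better.

**Theorem 2** *For all positive integers $T$, $M$ and $d$,*

$$\inf\sup\mathrm E[\mathfrak R_T]\ge0.06\,\frac{T^{(d+1)/(d+2)}}{M^{1/(d+2)}}.$$

*The infimum ranges over strategies with $M$ evaluations per round. The supremum ranges over oblivious environments that have Property 1 with $\lambda=1/(2\sqrt d)$.*

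The original theorem has the constant $0.03$ and $\lambda=3$. It also assumes $M\le T^\phi$ and $\frac34\log T\le T^{(d-2\phi)/(d+2)}$. Increasing $\lambda$ only enlarges the class of environments, so Theorem 2 contains it.

## 5 Conclusions

We proved the log-optimality of LAG without appealing to any earlier regret bound. The upper bound follows from one telescoping sum. For the lower bound, a product identity and AM–GM replace the reference game, the divergence decomposition, Pinsker's inequality and the concavity step. A normalization replaces the estimate of the expected maximum, along with the conditions that this estimate required.

The normalization uses only that regret and discretization error scale together. It may therefore apply to other problems in which regularity is imposed on the cumulative reward.

## A Proof of the upper bounds

### A.1 Proof of Proposition 1

Consider the potential

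$$W_t(\eta)=\frac1\eta\ln\Big(\frac1K\sum_{q\in Q}\exp\Big(\eta\sum_{\tau\le t}y_\tau(q)\Big)\Big).$$

It is the logarithm of a power mean of order $\eta$, and hence is nondecreasing in $\eta$. Since $W_0=0$ and the rates do not increase,

$$\sum_t y_t(q^*)-\frac{\ln K}{\eta_T}\le W_T(\eta_T)\le\sum_t\big(W_t(\eta_t)-W_{t-1}(\eta_t)\big)=\sum_t\frac1{\eta_t}\ln\sum_q p_t(q)e^{\eta_ty_t(q)}.\tag{3}$$

We apply $e^z\le1+z+cz^2$ to $z=\eta_ty_t(q)$. In the loss form, $z\le0$, so we can take $c=1/2$. In the reward form, $M\ge2$ gives $\pi_t(q)\ge M/(2K)$, and so $z\le2\sqrt{K\ln K/(TM)}$. If this number exceeds 1, the claimed bound exceeds $T$ and is trivial. Otherwise we can take $c=1$. In both forms, $c\sum_t\eta_t\le T\eta_T$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

By $\ln(1+u)\le u$, the $t$th term on the right of (3) is at most

$$\sum_q p_t(q)y_t(q)+c\eta_t\sum_q p_t(q)y_t(q)^2.$$

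Given the past, $y_t(q)$ has mean $r_t(q)-b$ and second moment at most $1/\pi_t(q)$. The ratio $p_t(q)/\pi_t(q)$ is a concave function of $p_t(q)\in(0,1]$, and equals $1/M$ at $p_t(q)=1/K$. By Jensen's inequality, its sum over $q$ is at most $K/M$. We take expectations in (3) and cancel $-bT$ from both sides, obtaining

$$R_T(q^*)-\mathrm E[R_T(\mathrm{LAG})]\le\frac{\ln K}{\eta_T}+\frac KM\,T\eta_T=2\sqrt{\frac{TK\ln K}M}.\qquad\square$$

### A.2 Proof of Theorem 1

Condition on the rewards, and apply Proposition 1 to the best grid point. Averaging over the rewards and adding (1) gives

$$\mathrm E[\mathfrak R_T(\mathrm{LAG})]\le\frac{\lambda T\sqrt d}\kappa+2\sqrt{\frac{TK\ln K}M}.$$

Since $K\le2\kappa^d=2TM/\kappa^2$, we have $TK/M\le2T^2/\kappa^2$ and $\ln K\le\ln(2TM)$. This proves (2). $\square$

*Remark.* Suppose only that $M\le T^{d/2}$, or equivalently $M\le\kappa^d$. Then (2) holds for LAG on $\mathcal G_{\kappa-1}$ with $\min(M,K)$ evaluations. Indeed, we may assume $\kappa\ge\lambda\sqrt d+2$, since otherwise the right side of (2) exceeds $T$. Now $2\le K\le\kappa^d$ and $K/\min(M,K)\le\kappa^d/M$. Also, $\lambda\sqrt d/(\kappa-1)\le(\lambda\sqrt d+1)/\kappa$. The same argument bounds the regret by $(\lambda\sqrt d+1+2\sqrt{\ln(TM)})\,T/\kappa$. Finally, $(1+2\sqrt{\ln(TM)})^2\le2+8\ln(TM)\le8\ln(2TM)$.

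## B Proof of the lower bound

Set

$$k=\lfloor\kappa\rfloor+1,\qquad K=k^d,\qquad\epsilon=\frac1{2\kappa}.$$

Then $\kappa<k\le2\kappa$ and $K\ge2$. Partition $[0,1]$ into the intervals $[0,1/k),\dots,[(k-1)/k,1]$. Their products partition $\Phi$ into $K$ cells.

We define one game for each cell $h$. In game $h$, the environment draws independent signs $X_{t,j}\in\{-1,1\}$ for all rounds $t$ and cells $j$. The mean of $X_{t,j}$ is $\epsilon$ if $j=h$, and 0 otherwise. We write $\mathrm P_h$ and $\mathrm E_h$ for probability and expectation in this game. Let

$$V=\mathrm E_h\Big[\max_j\sum_tX_{t,j}\Big],\qquad\rho=\frac{\epsilon T}V.$$

By symmetry, $V$ does not depend on $h$. Taking $j=h$ shows that $V\ge\epsilon T$, so $0<\rho\le1$. The rewards are

$$r_t(\theta)=\frac{1+\rho X_{t,j}}2\quad\text{for $\theta$ in cell $j$}.$$

They lie in $[0,1]$, and the choice of $\rho$ gives the exact identity

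$$\mathrm E_h\Big[\max_\theta R_T(\theta)\Big]=\frac T2+\frac{\epsilon T}2.\tag{4}$$

### B.1 Missing the favorable cell

**Lemma 1** *For any strategy and any round $t$, the cell $J_t$ containing $\theta_t$ satisfies*

$$\frac12+\frac32\cdot\frac1K\sum_h\mathrm P_h(J_t\ne h)\ \ge\ (1-\epsilon^2)^{TM/(2K)}.\tag{5}$$

*Proof.* By conditioning on its random seed, we may assume that the strategy is deterministic. An evaluation reveals just the current sign of one cell. By skipping repetitions and adding unused observations, we may assume that exactly $\min(M,K)$ distinct cells are inspected per round.

The strategy thus sees a string $x\in\{-1,1\}^n$, where $n=T\min(M,K)\le TM$. The string determines $J_t$, as well as the cell $a_s(x)$ inspected at each step $s$. Seeing $x$ prescribes the values of $n$ distinct independent signs, so

$$2^n\,\mathrm P_h(x)=\prod_{s:\,a_s(x)=h}(1+\epsilon x_s).$$

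Consider the $K2^n$ positive numbers

$$z(h,x)=2^n\,\mathrm P_h(x)\cdot\begin{cases}1/2&\text{if }J_t(x)=h,\\2&\text{otherwise.}\end{cases}$$

Their arithmetic mean is the left side of (5).

For a fixed $x$, each step $s$ belongs to exactly one $h$, and exactly one $h$ equals $J_t(x)$. Hence

$$\prod_hz(h,x)=2^{K-2}\prod_{s=1}^n(1+\epsilon x_s),$$

regardless of the strategy. Now $2^{K-2}\ge1$, and each $x_s$ equals 1 for exactly half of the strings. The geometric mean of all the numbers $z(h,x)$ is therefore at least $(1-\epsilon^2)^{n/(2K)}$. Since $n\le TM$, AM–GM gives (5). $\square$

### B.2 Proof of Theorem 2

We first check Property 1 in each game. If $\gamma\ge k$, the $\gamma$-grid meets every cell, so the left side of (1) is zero. If $\gamma<k$, we use that the origin is a grid point whose expected cumulative reward is at least $T/2$. By (4), the left side of (1) is at most

$$\frac{\epsilon T}2=\frac T{4\kappa}\le\frac T{2\gamma}.$$

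Thus Property 1 holds with $\lambda=1/(2\sqrt d)$.

We now bound the regret. The cell $J_t$ is chosen before any sign of round $t$ is seen, so the expected reward in that round is $\frac12+\frac{\rho\epsilon}2\mathrm P_h(J_t=h)$. Using (4) and $\rho\le1$,

$$\mathrm E_h[\mathfrak R_T]\ge\frac\epsilon2\sum_t\mathrm P_h(J_t\ne h).$$

Since $TM/K\le\kappa^2$ and $\kappa\ge1$, Bernoulli's inequality gives

$$(1-\epsilon^2)^{TM/K}\ge(1-\epsilon^2)^{\kappa^2}\ge1-\kappa^2\epsilon^2=\frac34.$$

Lemma 1 now yields $\frac1K\sum_h\mathrm P_h(J_t\ne h)\ge(\sqrt3-1)/3$ for every $t$. Therefore,

$$\max_h\mathrm E_h[\mathfrak R_T]\ge\frac1K\sum_h\mathrm E_h[\mathfrak R_T]\ge\frac{\sqrt3-1}{12}\cdot\frac T\kappa>0.06\,\frac T\kappa.\qquad\square$$

## C Necessity of the conventions in Theorem 1

In both examples, $M=1$ and the origin pays 1 in every round. Property 1 then holds with $\lambda=0$, and the regret is never negative.

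### C.1 The size of the grid

Let $\kappa=10^4$, $d=3\cdot10^5$ and $T=\kappa^{d+2}$, and let every point other than the origin pay 0. The right side of (2) is less than $0.48\,T$, while the grid has $K=(\kappa+1)^d>10^4\,T$ points.

In either form of LAG, all points not yet drawn have equal probability, which is at most $1/(K-T)$. The probability that the origin is ever drawn is thus at most $T/(K-T)<0.01$. The expected regret exceeds $0.99\,T$, so (2) fails without a condition on $|Q|$.

### C.2 The reward form with one evaluation

Let $d=1$ and $T=\kappa^3$, where $\kappa$ is an integer tending to infinity. Then $K=\kappa+1$ and $\eta=\sqrt{\ln K/(TK)}$. Put $\tau=\lceil\eta^{-1}\ln(K/\eta)\rceil=O(K^2\sqrt{\ln K})$. All points other than the origin pay 0 through round $\tau$, and $1/2$ afterwards. We call $\exp(\eta\sum_s y_s(q))$ the weight of $q$.

Through round $\tau$, those points keep weight 1, so the origin has probability at least $1/K$. After round $\tau$, its log-weight has mean $\eta\tau$ and variance at most $\eta^2K\tau=o(1)$. By Chebyshev's inequality, its weight lies in $[K/(2\eta),2K/\eta]$ with probability $1-o(1)$.

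On this event, consider the next $\lfloor1/\eta\rfloor$ rounds. As long as only the origin is drawn, its probability is at least $1/2$, so its weight grows by a factor of at most $e^{2\eta}$ per round. The total weight stays below $16K/\eta$. Each other point then has probability between $\eta/(16K)$ and $2\eta/K$. With probability at least $1-e^{-1/32}-o(1)$, some point $q\ne0$ is therefore drawn.

The weight of the first such point jumps to at least $e^{K/4}$. The probability that any different point is drawn later is at most $16TKe^{-K/4}/\eta=o(1)$. Thus, with probability bounded away from zero, the algorithm loses $1/2$ in each of $T-o(T)$ rounds. Its expected regret is linear in $T$, whereas the right side of (2) is $O(T^{2/3}\sqrt{\ln T})$.
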